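\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Price of Reversing Quantum Diffusion:\\ A Square-Root Law for Guided Denoising of Depolarized Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical diffusion, the information erased by a forward step equals the communication that a party who knows the data must supply to undo it. The Holevo decrement $\Delta$ has been proposed as the quantum measure of a step. We determine the communication price itself, up to ensemble-dependent constant factors, for every finite ensemble and every step of its depolarizing path. A guide who knows the labels helps a denoiser who holds many noisy samples. Entanglement and quantum feedback are free, and neither party holds the environment of the noise. The price of raising the retention from $b$ to $a$ equals $\Delta$ for commuting ensembles, and has the order of $\Delta$ whenever the support projector of each state commutes with all the states. In every other case, including every pure ensemble with two distinct nonorthogonal members, it has order $\sqrt{1-b^2}-\sqrt{1-a^2}$, uniformly along the path. For these ensembles, removing noise of strength $q$ with $r$ messages costs $\Theta(\sqrt q+1/r)$, although only $\Theta(q\log(e/q))$ was erased. Their equal-information schedule with $T$ steps misses the minimax price by a factor $\Omega(\sqrt{T/\log T})$. The gap is extensive: for stabilizer states on many qubits, the price is $\sqrt q+O(q)$ bits per qubit and the decrement is $q$.
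\end{abstract}

\section{Introduction}

A diffusion model divides generation into many small reversals of a noise process, and its schedule decides how the work is shared among them. For classical data this work can be counted exactly. Suppose a forward step turns $Z$ into $Y$. A sender who knows the data label $X$ and sees $Y$ can let a receiver regenerate $Z$ by sending $I(X{:}Z|Y)=I(X{:}Z)-I(X{:}Y)$ nats per sample, and no smaller rate suffices. This is the progressive-coding interpretation of the diffusion objective \cite{ho,theis}.

Quantum diffusion models apply the same plan to ensembles of quantum states \cite{zhang,kwun}. Qian, Jin, Wang and Qian \cite{qian} proposed to measure their steps by the Holevo decrement
\[
\Delta_t=I(X{:}Q_{t-1})-I(X{:}Q_t),
\]
and to choose the schedule that makes all decrements equal. They showed that $\Delta_t$ bounds the log-fidelity error of a label-independent recovery channel. They also showed that, at fixed dimension and ensemble size, $\Delta_t$ vanishes exactly when the best recovery error does. Their schedule is minimax for $\Delta_t$ itself. These results leave open whether $\Delta_t$ is what it costs to undo a step, which is the property that justifies the classical clock.

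We pose this question as a coding problem. A \emph{denoiser} holds noisy samples, and a \emph{guide} knows their labels. They may share any entanglement, and the denoiser may send the guide anything. The \emph{price} of a step is the number of classical nats per sample that the guide must send so that the denoiser ends with less noisy samples.

The price obeys a dichotomy, decided by the supports of the data states. If every support projector commutes with every state, the Holevo clock is correct up to a constant factor. Otherwise the correct clock is $\sqrt{1-\lambda^2}$, where $\lambda$ is the retention, and the ensemble affects only the constants. The second case contains all pure-state data that are not classical. There the ratio of price to decrement diverges near the data, and a vanishing price for the last step requires an unbounded number of rounds.

The paper makes three contributions, all for finite ensembles under depolarization in the model just described.
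\begin{itemize}[leftmargin=*]
\item \textbf{The operational clock.} Theorem~\ref{thm:main} gives the price of every step up to ensemble-dependent constants, with no logarithmic gap. Corollary~\ref{cor:schedule} draws the consequences for schedules.
\item \textbf{An extensive gap with a sharp leading constant.} For stabilizer states on many qubits, Theorem~\ref{thm:stab} gives a price of $\sqrt q+O(q)$ bits per qubit at noise strength $q$. No pure ensemble is more expensive to this order.
\item \textbf{The role of interaction.} In the second case of the dichotomy, Theorem~\ref{thm:rounds} shows that removing noise $q$ with $r$ messages has price $\Theta(\sqrt q+1/r)$.
\end{itemize}

\section{Related work}

The recovery budget of \cite{qian} rests on universal recovery maps \cite{junge}. A sequel \cite{qian2} obtains the classical information identity by working with the classical record of a monitored forward process. Here no such record is available and the data remain quantum.

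When the input is completely depolarized, our task is remote state preparation \cite{bennett}. When the guide holds a purification of the input, it reduces to state redistribution \cite{devetak}. Failures of the Slepian--Wolf rates are known in distributed quantum compression \cite{ahn,khanian}, where separate encoders send their systems to a common decoder. We know of no earlier determination of the price studied here.

Our protocols are compressed message by message, following Touchette's theory of quantum information cost \cite{touchette}. That a quantum party can be forced to give information away is the ``cost of forgetting'' of Lauri\`ere and Touchette \cite{lauriere}. The closest quantitative precedents concern the AND function. Braverman et al.\ \cite{braverman} proved, up to logarithms, that its $r$-round information cost is at least of order $1/r$. They also noted a bound $\widetilde\Omega(\sqrt\epsilon)$ when the input $(1,1)$ has mass $\epsilon$. Yao and Zhou \cite{yao} removed the logarithms from the round bound with a variational information potential. Our round converse is also variational, and we claim neither that strategy nor the exponents as new. What is new is the law for denoising, its criterion for arbitrary mixed states, and its uniformity over all steps.

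The protocol is a relative of distributed Grover search \cite{buhrman}. From Aaronson and Ambainis \cite{aaronson} it takes the idea of saving a logarithm by letting both parties hold a pointer that moves locally. Our pointer follows a two-reflection walk \cite{szegedy} with two edge modes, as in the Su--Schrieffer--Heeger chain \cite{ssh}. Charging a query by its squared amplitude is the Las Vegas accounting of Belovs and Yolcu \cite{belovs}.

\section{Guided reversal and its operational clock}
\label{sec:setting}

Fix a finite ensemble $\cE=\{p_x,\rho_x\}$ in dimension $d$, with all $p_x>0$ and not all states equal. Logarithms are natural. Put
\[
\rho_{x,\lambda}=\lambda\rho_x+(1-\lambda)\id/d,\qquad
\chi(\lambda)=S\Bigl(\sum_xp_x\rho_{x,\lambda}\Bigr)-\sum_xp_xS(\rho_{x,\lambda}),
\]
and $\Delta(b,a)=\chi(a)-\chi(b)$ for $0\le b<a\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\cE$.

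The guide receives i.i.d.\ labels $X^n$ and the denoiser receives $\bigotimes_i\rho_{X_i,b}$. They share an arbitrary finite-dimensional state that is independent of the data. The denoiser may send quantum messages at no cost. The guide sends $r$ classical messages, with alphabets $\mathcal M_1,\dots,\mathcal M_r$, at rate $\frac1n\sum_t\log|\mathcal M_t|$. The error is the trace distance between the denoiser's output given $X^n$ and $\bigotimes_i\rho_{X_i,a}$, averaged over $X^n$.

Let $C_r(b,a)$ be the infimum of the rates at which the error can tend to zero as $n\to\infty$. The \emph{price} $C(b,a)$ is the same infimum when the number of messages is unrestricted and may grow with $n$.

Let $P_x$ be the projector onto the support of $\rho_x$. We say that $\cE$ has \emph{classical supports} if
\[
[P_x,\rho_y]=0\qquad\text{for all labels }x,y,
\]
and \emph{quantum supports} otherwise. Commuting ensembles and ensembles of full-rank states have classical supports. A pure ensemble has quantum supports exactly when two of its members are neither equal nor orthogonal.

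\begin{theorem}[Price of a depolarizing step]
\label{thm:main}
For all $0\le b<a\le1$ we have $C(b,a)\ge\Delta(b,a)$, and the following hold uniformly in $a$ and $b$.
\begin{enumerate}[label=(\roman*)]
\item If the states commute, then $C(b,a)=\Delta(b,a)$.
\item If $\cE$ has classical supports, then $C(b,a)\asymp\Delta(b,a)$.
\item If $\cE$ has quantum supports, then
\[
C(b,a)\asymp\sqrt{1-b^2}-\sqrt{1-a^2}.
\]
In particular $C(1-q,1)\asymp\sqrt q$, whereas $\Delta(1-q,1)\asymp q\log(e/q)$.
\end{enumerate}
\end{theorem}

Part (iii) includes arbitrarily short steps between full-rank states. It can therefore be applied to a whole schedule.

\begin{corollary}[Minimax schedules]
\label{cor:schedule}
Suppose $\cE$ has quantum supports, and consider grids $1=\lambda_0>\dots>\lambda_T=0$ with $T\ge2$. The infimum of $\max_tC(\lambda_t,\lambda_{t-1})$ over all grids is $\asymp1/T$. The cosine grid $\lambda_t=\cos^2(\pi t/2T)$ attains this order. The equal-information grid has
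\[
C(\lambda_1,\lambda_0)\asymp(T\log T)^{-1/2}.
\]
\end{corollary}

For this cost, then, the equal-information grid takes too long a step next to the data. The corollary concerns communication and does not conflict with the training experiments of \cite{qian}.

\section{Beyond the Holevo decrement: hidden sub-ensembles}

Two real, nonorthogonal pure qubit states show where the square root comes from. Depolarizing either one with strength $q$ has the same effect as rotating it by $\pm\epsilon$ with a random sign, where $\sin^2\epsilon=q/2$. We may therefore imagine that a hidden coin at each site has pushed the two states together or pulled them apart.

Where they were pushed together, the guide must supply information of order $\epsilon$. Where they were pulled apart, the denoiser has a surplus of the same order. The two effects cancel to first order in an average. They do not cancel in the price, because a surplus about one label cannot pay for a deficit about another.

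To make this general, let $\tau=(\tau_x)_x$ be a family of positive operators with total trace $w$. Write $\chi(\tau)$ for $w$ times the Holevo information of the ensemble $\{\Tr\tau_x/w,\ \tau_x/\Tr\tau_x\}$. For channels $\Phi_x$, write $\Phi\tau=(\Phi_x(\tau_x))_x$.

\begin{proposition}[Hidden sub-ensemble converse]
\label{prop:hidden}
For each $b<a$ there are channels $\Phi_x$ with $\Phi_x(\rho_{x,b})=\rho_{x,a}$ such that
\[
C(b,a)\ge\sum_y\bigl[\chi(\Phi\tau^y)-\chi(\tau^y)\bigr]
\]
for every finite or countable collection of families $\tau^y$ with $\sum_y\tau^y_x\le p_x\rho_{x,b}$ for all $x$.
\end{proposition}

The whole ensemble, taken as a single family, gives $C\ge\Delta$. The gain comes from omitting the sub-ensembles that have a surplus. In high dimension this also gives the correct leading constant.

\begin{theorem}[Extensive gap]
\label{thm:stab}
Fix $q\in(0,1)$, and let $\cE$ be the uniform ensemble of pure stabilizer states in dimension $d=2^k$. As $k\to\infty$, $\Delta(1-q,1)/\log d\to q$, while
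\[
\sqrt{q(1-q)}-o(1)\le\frac{C(1-q,1)}{\log d}\le\sqrt q+q+o(1).
\]
The upper bound holds uniformly over all finite pure ensembles on $k$ qubits.
\end{theorem}

For example, noise that erases one percent of the information in these states costs about ten percent of it to undo.

\section{From remote support tests to interactive denoising}

The guide can cheaply replace the few samples that have left their supports, once she knows which they are. The difficulty is to find them. The denoiser does not know $P_x$, and every sample that he sends for inspection must be returned at a cost.

We analyze protocols on a single sample. A \emph{one-copy protocol} starts from
\[
\sum_x\sqrt{p_x}\,\ket x_X\ket x_{X'}\ket{\phi_x}_{QE},
\]
where $\phi_x$ purifies $\rho_{x,b}$. The guide keeps $X'$ and uses it as a control, the denoiser holds $Q$, and nobody holds $R=XE$. The parties apply local isometries and exchange quantum registers. The \emph{charge} of a message $M$ from the guide is $I(R{:}M|B)$, where $B$ is everything the denoiser holds just before it arrives. The total charge is an achievable rate, by Lemma~\ref{lem:compress}.

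\begin{proposition}[Exact remote support test]
\label{prop:test}
At any stage of a one-copy protocol, let $P_x$ be any projectors on a $d$-dimensional register of the denoiser. Suppose that the outcome $\id-P_x$ has probability at most $q$, averaged over $x$. For every $\gamma\in(0,1]$, the parties can perform the projective measurement $\{P_x,\id-P_x\}$ exactly, with $O(1/\gamma)$ messages and total charge
\[
O\bigl((\gamma+q/\gamma)\log d\bigr).
\]
Both learn the outcome, the denoiser keeps the register, and the constants are absolute.
\end{proposition}

The sample visits the guide repeatedly with amplitude $\gamma$, and these visits amplify the component outside the support. A single control qubit would carry a charge of order $q\log(1/q)$ per round, because it would reveal a rare event. We use a shared pointer with about $\log(1/\gamma)$ levels instead. Neighboring levels differ little in what they reveal, so each move costs only $O(q+\gamma^2)$.

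Taking $\gamma=\sqrt q$ uses about $1/\sqrt q$ rounds. That many are necessary to reach the price.

\begin{theorem}[Round--communication trade-off]
\label{thm:rounds}
If $\cE$ has quantum supports, then for all $q\in(0,1]$ and $r\ge1$,
\[
C_r(1-q,1)\asymp\sqrt q+\frac1r .
\]
For pure ensembles the upper bound is $O\bigl((\sqrt q+1/r)\log d\bigr)$ with an absolute constant.
\end{theorem}

With any fixed number of messages, the cost of the last step therefore stays bounded away from zero as the noise vanishes.

\section{Discussion and conclusion}

Erased information and the cost of restoring it coincide for classical data. Along the depolarizing path of a finite quantum ensemble, they remain comparable exactly when the supports are classical. With quantum supports, weak noise can conceal coherent displacements of the order of its square root, and the guide must pay to undo those that reduce distinguishability.

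The program of \cite{qian} is to calibrate the forward process by an operational measure of the reverse task. For the communication measure, Theorem~\ref{thm:main} carries this out up to constants. It confirms the Holevo clock for ensembles with classical supports and replaces it by $\sqrt{1-\lambda^2}$ for all others.

\appendix

\section{The Holevo curve and one-copy protocols}

Below, $\norm\cdot$ is the operator norm, $\norm\cdot_2$ is the Hilbert--Schmidt norm, and $h_2$ is the binary entropy. We use $h_2(s)\le s\log(e/s)$.

\subsection{Estimates along the depolarizing path}

The curve $\chi$ is convex with $\chi(0)=0$, and Pinsker's inequality gives $\chi(\lambda)\gtrsim\lambda^2$. Hence $\chi'(\lambda)\ge\chi(\lambda)/\lambda\gtrsim\lambda$. Also $D(\rho_{x,\lambda}\Vert\id/d)\le\log(d\Tr\rho_{x,\lambda}^2)\le d\lambda^2$. Thus
\begin{equation}
\Delta(b,a)\gtrsim a(a-b),\qquad \chi(\lambda)\le d\lambda^2 .
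\label{eq:curve1}
\end{equation}
Let $\nu=\rank(\sum_xp_x\rho_x)-\sum_xp_x\rank\rho_x\ge0$. It vanishes exactly when all the $P_x$ coincide, so quantum supports imply $\nu>0$. When the entropies in $\chi$ are differentiated, only the eigenvalues that vanish at $\lambda=1$ give unbounded terms. This yields $\chi'(\lambda)=\frac\nu d\log\frac1{1-\lambda}+O(1)$. Together with $\chi'(\lambda)\gtrsim\lambda$,
\begin{equation}
\chi'(\lambda)\asymp1+\nu\log\frac1{1-\lambda}\qquad(1/4\le\lambda<1).
\label{eq:curve2}
\end{equation}
In particular $\Delta(1-q,1)\asymp q\log(e/q)$ when $\nu>0$. Finally,
\begin{equation}
\sqrt{1-b^2}-\sqrt{1-a^2}=\frac{a^2-b^2}{\sqrt{1-b^2}+\sqrt{1-a^2}}\asymp\frac{a(a-b)}{\sqrt{1-b}} .
\label{eq:clock}
\end{equation}

\subsection{Compression of one-copy protocols}

We use the state redistribution theorem \cite{devetak} in the following form. Consider $n$ copies of a pure state on $RAMB$, where a sender holds $AM$ and a receiver holds $B$. With free entanglement, $M^n$ can be transferred by one quantum message at any rate above $\frac12I(R{:}M|B)$. The trace-distance error on the global state tends to zero.

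\begin{lemma}[Message-by-message compression, as in \cite{touchette}]
\label{lem:compress}
Suppose a one-copy protocol has $r$ messages from the guide and total charge $c$, and outputs $\rho_{x,a}$ on each label $x$. Then $C_r(b,a)\le c$.
\end{lemma}

\begin{proof}
Run $n$ copies in parallel and replace each message of the guide by state redistribution. Teleportation makes the message classical and doubles its rate. The $r$ errors add and tend to zero. Dephasing $X^n$ and discarding $E^n$ commute with the protocol and give the task of Section~\ref{sec:setting}.
\end{proof}

Measurements and coins are implemented coherently. If both parties keep a copy of a variable, it is classical in the state of $RMB$, and the charge is the average of the charges conditioned on it. So a $d$-dimensional message that is blank outside a commonly known event of probability $w$ has charge at most $2w\log d$. If the guide prepares the message afresh from $x$, then $S(M|RB)\ge0$ on that event and the bound improves to $w\log d$.

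\section{Achievability}

\subsection{Proof of the remote support test}
\label{app:test}

All constants in this subsection are absolute. If $\gamma$ exceeds a small constant, the denoiser sends the register, and the guide measures it and returns it with the outcome. So assume that $\gamma$ is small. After changing $\gamma$ by a bounded factor, we may take $\gamma^2=3/(4^m-1)$ with $m$ even.

\paragraph{The pointer.}
Split the current global vector as $\ket{\rm in}+\ket{\rm out}$ according to the projector $P_x$ controlled by $X'$. The squared norm of $\ket{\rm out}$ is some $\bar q\le q$. For a real unit vector $v$, let $\ket{\widetilde v}=\sum_jv_j\ket j\ket j$. The guide holds the first factor, and the denoiser holds the second, called $J$. Between operations the state has the form
\[
\ket{\rm in}\ket{\widetilde g}+\ket{\rm out}\ket{\widetilde v}.
\]
Initially $v=g$, and the denoiser prepares and distributes the pointer for free. In the basis $\ket j\ket j$, the pointer has density matrix $\omega=(1-\bar q)gg^{\mathsf T}+\bar q\,vv^{\mathsf T}$. Let $O$ denote all registers outside the pointer. There are three operations.

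\emph{Query.} At pointer level $0$, the denoiser swaps the sample into a blank register. He sends that register. At level $0$ the guide applies $2P_x-\id$ to it. She returns it, and he undoes the swap. This changes the sign of $v_0$ and leaves $g$ unchanged. The charge is at most
\begin{equation}
2(g_0^2+qv_0^2)\log d .
\label{eq:query}
\end{equation}

\emph{Collection.} The guide sends her half $M$ of the pointer. By the chain rule the charge is at most $I(O{:}MJ)=2S(\omega)\le2h_2(\bar q)$. The denoiser can then unitarily replace $(g,v)$ by any pair with the same inner product, and distribute the pointer again.

\emph{Move.} Partition the levels into pairs and singletons. The guide keeps the index $J'$ of her block and sends the bit $M$ that locates her level within it. The denoiser uncomputes the bit, applies an orthogonal matrix in each block, recomputes the bit and returns it. By the chain rule and purity, the charge is at most
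\begin{equation}
I(O{:}M|J)=S(MJ)-S(J)+S(MJ')-S(J')=\sum_{\text{blocks }\beta}w_\beta S(\omega_\beta).
\label{eq:move}
\end{equation}
Here $w_\beta\omega_\beta$ is the diagonal block of $\omega$, with $\Tr\omega_\beta=1$. The last equality holds because $S(J)=S(MJ')$ is the Shannon entropy of the level, while $MJ$ is in the state $\bigoplus_\beta w_\beta\omega_\beta$.

A collection followed by a query gives a \emph{turn}, which changes the angle between $g$ and $v$ from $\varphi$ to any chosen $\varphi'$. Put $\alpha=(\varphi'-\varphi)/2$ and $\beta=(\varphi'+\varphi)/2$, and prepare $g=(\sin\alpha,\cos\alpha)$ and $v=(\sin\beta,\cos\beta)$. The query changes their inner product from $\cos(\beta-\alpha)$ to $\cos(\beta+\alpha)$. The charge of the turn is at most
\begin{equation}
2h_2(\bar q)+2(\sin^2\alpha+q\sin^2\beta)\log d .
\label{eq:turn}
\end{equation}

\paragraph{The walk.}
On the levels $0,\dots,m-1$, with standard basis $e_j$, define unit vectors $g$, $z$ and $u_j$ by
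\[
g_j=\gamma2^j,\qquad z_j=(-1)^jg_{m-1-j},\qquad u_j=(e_j+2e_{j+1})/\sqrt5\quad(j\le m-2).
\]
Let $\Pi_1$ project onto the span of the $u_j$ with $j$ even. Let $\Pi_2$ project onto the span of $e_{m-1}$ and the $u_j$ with $j$ odd. One iteration consists of the move $2\Pi_1-\id$, the move $2(\Pi_2+e_0e_0^{\mathsf T})-\id$, and a query. Both moves fix $g$. On $v$ the iteration acts as $W=(2\Pi_2-\id)(2\Pi_1-\id)$. We claim that for some $\vartheta=\Theta(\gamma)$, uniformly in $t$,
\begin{equation}
W^tg=\cos(2t\vartheta)\,g\pm\sin(2t\vartheta)\,z+O(\gamma).
\label{eq:walk}
\end{equation}

Put $F=\Pi_1-\Pi_2$. Directly,
\[
\Pi_1g=g,\qquad\Pi_1z=0,\qquad Fg=\gamma e_0,\qquad Fz=\gamma e_{m-1}.
\]
The operator $F^2$ commutes with both projectors, and it equals $\id-\Pi_1\Pi_2\Pi_1$ on the range of $\Pi_1$. The matrix of overlaps between the even and odd $u_j$ has at most two nonzero entries in each row and column, each equal to $2/5$. So $\Pi_1\Pi_2\Pi_1$ is an operator of norm at most $16/25$ plus a rank-one term from $e_{m-1}$. Hence $F^2$ has at most one eigenvalue below $9/25$ on the range of $\Pi_1$. The orthogonal map $e_j\mapsto(-1)^je_{m-1-j}$ conjugates each $\Pi_i$ to $\id-\Pi_i$, so the same holds on the kernel of $\Pi_1$.

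Since $\norm{Fg}=\norm{Fz}=\gamma$, both eigenvalues exist and are at most $\gamma^2$. Their unit eigenvectors can be chosen as $g'=g+O(\gamma)$ and $z'=z+O(\gamma)$. The plane they span is a spectral subspace of $F^2$, so both projectors preserve it. On this plane $\norm F\le\gamma<1$, so both projectors have rank one. The angle $\vartheta$ between their ranges satisfies
\[
\gamma\ge\sin\vartheta\ge\norm{Fz'}\ge|\langle z',Fg\rangle|=\gamma|z'_0|\ge\gamma/2,
\]
because $z_0\ge\sqrt3/2$. Thus $W$ rotates the plane by $\pm2\vartheta$. As $W$ is orthogonal, \eqref{eq:walk} follows.

\paragraph{The total charge.}
By \eqref{eq:walk} and $(2\Pi_1-\id)z=-z$, before every move $v$ is within $O(\gamma)$ of a unit vector in the span of $g$ and $z$. Consider the block $\{j,j+1\}$. Its weight is $w_j\le5\gamma^24^j+q$. The vector $g$ has no component in this block orthogonal to $u_j$. So the weight of $\omega$ in that direction is
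\[
n_j=O\bigl(q(4^{-j}+\gamma^2)\bigr)=O(q4^{-j}).
\]
Dephasing can only increase entropy, and $\log y\le y-1$. Therefore
\[
w_jS(\omega_j)\le w_jh_2(n_j/w_j)\le n_j\log\frac{ew_j}{n_j}\le jn_j\log8+8^{-j}w_j .
\]
Singletons contribute nothing to \eqref{eq:move}. Summing over $j$, a move has charge $O(q+\gamma^2)$. By \eqref{eq:query}, an iteration has charge $O((q+\gamma^2)\log d)$.

After $\lfloor\pi/(4\vartheta)\rfloor=O(1/\gamma)$ iterations, the angle between $g$ and $v$ is $\pi/2+O(\gamma)$. One turn makes it exactly $\pi/2$. The denoiser then collects the pointer, distinguishes the two orthogonal vectors and announces the result. This performs the measurement exactly. The last operations cost $O(h_2(\bar q)+(\gamma^2+q)\log d)$, and $h_2(\bar q)=O(\sqrt q)=O(\gamma+q/\gamma)$. This proves Proposition~\ref{prop:test}. \hfill$\square$

\subsection{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:rounds}}

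\paragraph{Complete denoising.}
Let $b=1-q$. Let $\mu$ be the smallest nonzero eigenvalue of any $\rho_x$, and put $\kappa=1/(d\mu)$. Then $P_x\rho_{x,b}P_x\le(1+\kappa q)\rho_x$.

Perform the support test. On the outcome $P_x$, the denoiser keeps the sample with probability $1/(1+\kappa q)$. In every other case he asks for a replacement, and the guide sends a fresh state proportional to
\[
\rho_x-\frac{P_x\rho_{x,b}P_x}{1+\kappa q}\ge0 .
\]
The trace of this operator is the probability of a request given $x$, so the output is exactly $\rho_x$. That probability is at most $(1+\kappa)q$, so the replacement has charge at most $(1+\kappa)q\log d$.

Take $\gamma=\sqrt q+c_0/r$, with the absolute constant $c_0$ large enough that at most $r$ messages are used. If this $\gamma$ exceeds one, send a fresh sample instead. Lemma~\ref{lem:compress} gives the upper bound of Theorem~\ref{thm:rounds}. For pure ensembles $\kappa\le1$, so the constant is absolute.

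With classical supports the test is simpler. The $P_x$ commute with each other and with every $\rho_{y,b}$. The denoiser measures their joint eigenspaces, which leaves each $\rho_{y,b}$ unchanged, and reports the result. The guide answers with one bit that says whether the eigenspace lies in $P_x$. Its charge is at most $2S(M)\le2q\log(e/q)$, and it is unnecessary when $\nu=0$. The total charge is $\lesssim q(1+\nu\log(1/q))$.

\paragraph{Partial steps.}
Suppose a one-copy protocol takes $b$ to $a'\ge a$. The denoiser can toss and announce a coin, and run the protocol with probability $(a-b)/(a'-b)$. This takes $b$ to $a$ and multiplies the charge by that probability.

For $a\ge1/2$, use $a'=1$. We obtain $C(b,a)\lesssim(a-b)/\sqrt{1-b}$ for every ensemble. With classical supports, \eqref{eq:curve2} and convexity give
\[
C(b,a)\lesssim(a-b)\Bigl(1+\nu\log\frac1{1-b}\Bigr)\lesssim\frac{a-b}2\,\chi'\Bigl(\frac{a+b}2\Bigr)\le\Delta(b,a).
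\]
For $a<1/2$, use $a'=2a$ and the protocol in which the denoiser gives away his sample and receives a fresh $\rho_{x,2a}$. Its charge is $\chi(2a)$. By \eqref{eq:curve1}, $C(b,a)\le4da(a-b)\lesssim\Delta(b,a)$. In view of \eqref{eq:clock}, this proves the upper bounds in (ii) and (iii).

\paragraph{Commuting states.}
In a common eigenbasis, the forward step is a classical Markov chain $X\to Z\to Y$. The denoiser reports $Y$. The guide samples $Z$ from its law given $(X,Y)$, keeps a copy and sends it. Given $(X,Y)$, the register $E$ is independent of $Z$. So the charge is $I(X{:}Z|Y)=\Delta(b,a)$. \hfill$\square$

\section{The converse for unrestricted interaction}

\subsection{Proof of the hidden sub-ensemble converse}

Take an $n$-sample protocol of rate $c$. Let $\Phi^{(i)}_x$ be the channel from its $i$th input to its $i$th output when $X_i=x$ and all other sites are drawn from the source. Put $\overline\Phi_x=\frac1n\sum_i\Phi_x^{(i)}$.

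Given finitely many families $\tau^y$, add the remainder $\tau^*_x=p_x\rho_{x,b}-\sum_y\tau^y_x$. Independently at each site, draw $(X_i,Y_i)=(x,y)$ with probability $\Tr\tau^y_x$, and give the denoiser the state $\tau^y_x/\Tr\tau^y_x$. The labels and inputs then have the prescribed joint state. Let $Y'_i=Y_i$ if $Y_i\ne*$, and $Y'_i=(*,X_i)$ otherwise.

We follow $I(X^n{:}B|Y'^n)$, where $B$ is the denoiser's system. Initially it equals $n\sum_y\chi(\tau^y)$, since $Y_i'$ reveals the label at a remainder site. The denoiser's operations and messages cannot increase it, and the guide's local operations do not change it. A classical message increases it by at most $\log|\mathcal M_t|$. At the output $Q^n$, independence of the pairs $(X_i,Y'_i)$ and the chain rule give
\[
I(X^n{:}Q^n|Y'^n)\ge\sum_iI(X_i{:}Q_i|Y'_i)=\sum_{i,y}\chi(\Phi^{(i)}\tau^y)\ge n\sum_y\chi(\overline\Phi\tau^y).
\]
The last step is convexity of the Holevo information in the states at a fixed prior. Hence $c\ge\sum_y[\chi(\overline\Phi\tau^y)-\chi(\tau^y)]$.

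Choose protocols whose errors tend to zero and whose rates tend to $C(b,a)$. Along a subsequence, $\overline\Phi_x$ converges to a channel $\Phi_x$ with $\Phi_x(\rho_{x,b})=\rho_{x,a}$. This limit does not depend on the $\tau^y$, and the inequality persists by continuity. Countable collections follow by taking partial sums, because $0\le\chi(\tau)\le\log d\sum_x\Tr\tau_x$. This proves Proposition~\ref{prop:hidden}, and with it $C\ge\Delta$. \hfill$\square$

\subsection{From a short step to a long step}

The next lemma turns a cheap short step into a channel that removes most of a larger amount of noise. It is what makes Theorem~\ref{thm:main}(iii) uniform in the step length.

\begin{lemma}
\label{lem:long}
Let $0\le b'<b<a\le1$. There are channels $\Psi_x$ with $\Psi_x(\rho_{x,b'})=\rho_{x,b}$ such that every family with $\tau_x\le p_x\rho_{x,b'}$ satisfies
\[
C(b,a)\ge\frac{a-b}{b-b'}\bigl[\chi(\Psi\tau)-\chi(\tau)\bigr].
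\]
\end{lemma}

\begin{proof}
Take $\Phi_x$ from Proposition~\ref{prop:hidden}. Put $\theta=(b-b')/(a-b')$ and $\Psi_x=(1-\theta)\sum_{k\ge0}\theta^k\Phi_x^k$. Since $b=(1-\theta)b'+\theta a$,
\[
\rho_{x,b}=(1-\theta)\rho_{x,b'}+\theta\,\Phi_x(\rho_{x,b}).
\]
Iterating this identity gives $\Psi_x(\rho_{x,b'})=\rho_{x,b}$.

The families $(1-\theta)\theta^k\Phi^k\tau$ sum to $\Psi\tau$, and $\Psi_x(\tau_x)\le p_x\rho_{x,b}$. So Proposition~\ref{prop:hidden} applies to them. With $\chi_k=\chi(\Phi^k\tau)$ it gives
\[
C(b,a)\ge\sum_k(1-\theta)\theta^k(\chi_{k+1}-\chi_k)
=\frac{1-\theta}\theta\Bigl[\sum_k(1-\theta)\theta^k\chi_k-\chi_0\Bigr].
\]
The last sum is at least $\chi(\Psi\tau)$ by convexity.
\end{proof}

\subsection{Two elementary estimates}

Let $\Psi$ be a channel, $\tau$ a state, $P$ a projector and $Z$ any operator. Writing $\Psi^\dagger(Z)=V^\dagger(Z\otimes\id)V$ with an isometry $V$ gives
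\begin{equation}
\norm{\Psi^\dagger(Z)\tau^{1/2}}_2\le\norm{Z\,\Psi(\tau)^{1/2}}_2 .
\label{eq:schwarz}
\end{equation}
Now split $Z=PZ+(\id-P)Z$, and use $\norm{V^\dagger((\id-P)\otimes\id)}^2=\norm{\Psi^\dagger(\id-P)}$. This gives
\begin{equation}
\norm{\Psi^\dagger(Z)\tau^{1/2}}_2\le\norm{PZ\,\Psi(\tau)^{1/2}}_2+\norm{\Psi^\dagger(\id-P)}^{1/2}\norm Z .
\label{eq:forget}
\end{equation}

Next fix a state $\rho$ with support projector $P$, and set $\log\rho=0$ on its kernel. Suppose a state $\omega$ satisfies $\omega-\rho=O(\sqrt q)$ and $s:=\Tr(\id-P)\omega=O(q)$. Then, as $q\to0$,
\begin{equation}
S(\omega)=-\Tr\omega\log\rho+O(q\log(1/q)).
\label{eq:expand}
\end{equation}
Indeed, pinching by $P$ changes the entropy by at most $h_2(s)$, and the block outside $P$ contributes $O(q\log(1/q))$. On the range of $P$, the state $\rho$ is positive definite. Taylor's theorem shows that this block contributes $-\Tr\omega\log\rho+s+O(q)$.

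\subsection{Proof of the lower bound in Theorem~\ref{thm:main}(iii)}
\label{app:lower}

Choose labels $0,1$ with $[P_0,\rho_1]\ne0$. Put $P=P_0$ and $\hat\rho=(\rho_0+\rho_1)/2$, so that $[P,\hat\rho]\neq0$. Define
\[
K_x=\log\rho_x-\log\hat\rho,\qquad K=K_0-\Tr(\rho_0K_0)\id,
\]
\[
k_1=\norm{K\rho_0^{1/2}}_2,\qquad k_0=\norm{PK\rho_0^{1/2}}_2 .
\]
Then $k_1>k_0$. Otherwise $(\id-P)(\log\hat\rho)P=0$. Since the range of $P$ lies in the support of $\hat\rho$, this would force $[P,\hat\rho]=0$.

Fix $N\ge\max\{2,d\norm K^2\}$ with $\sqrt{d/N}\,\norm K\le(k_1-k_0)/2$. Let $q=1-b\le1/(2N)$, and apply Lemma~\ref{lem:long} with $b'=1-Nq$. The error terms below depend only on $\cE$; in particular they are uniform in $a$.

The identity $\Psi_x(\rho_{x,b'})=\rho_{x,b}$ and the bound $\rho_{0,b'}\ge Nq\,\id/d$ give
\begin{equation}
\Psi_x(\rho_x)=\rho_x+O(q),\qquad
\norm{\Psi_0^\dagger(\id-P)}\le\frac d{Nq}\Tr(\id-P)\rho_{0,b}\le\frac dN .
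\label{eq:psi}
\end{equation}
The hidden state will be
\[
\xi=\frac{(\id-\sqrt qK)\rho_0(\id-\sqrt qK)}{1+qk_1^2}=\rho_0-\sqrt q\,(K\rho_0+\rho_0K)+O(q).
\]
It satisfies $\xi\le2\rho_0+2q\norm K^2\id\le4\rho_{0,b'}$. Also $\rho_1\le2\rho_{1,b'}$. So the family $\tau=(w\xi,w\rho_1)$, with $w=\min\{p_0,p_1\}/4$ and zero on other labels, is admissible in Lemma~\ref{lem:long}.

The pairs $(\xi,\rho_1)$ and $(\Psi_0(\xi),\Psi_1(\rho_1))$ are both within $O(\sqrt q)$ of $(\rho_0,\rho_1)$. Their members have weight $O(q)$ outside the respective supports; for $\Psi_0(\xi)$ this follows from $\Psi_0(\xi)\le4\rho_{0,b}$. The same is then true of their averages, relative to $\hat\rho$. For either pair $(\omega_0,\omega_1)$, \eqref{eq:expand} gives
\[
\chi(w\omega_0,w\omega_1)=w\Tr\omega_0K_0+w\Tr\omega_1K_1+O(q\log(1/q)).
\]
Subtracting and using \eqref{eq:psi},
\[
\chi(\Psi\tau)-\chi(\tau)=2w\sqrt q\,\bigl[k_1^2-\operatorname{Re}\Tr\rho_0K\Psi_0^\dagger(K)\bigr]+O(q\log(1/q)).
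\]
By Cauchy--Schwarz, \eqref{eq:forget} and \eqref{eq:psi},
\[
|\Tr\rho_0K\Psi_0^\dagger(K)|\le k_1\norm{\Psi_0^\dagger(K)\rho_0^{1/2}}_2\le k_1\Bigl(k_0+\frac{k_1-k_0}2+o(1)\Bigr).
\]
Hence $\chi(\Psi\tau)-\chi(\tau)\ge\bigl(wk_1(k_1-k_0)-o(1)\bigr)\sqrt q$. Since $b-b'=(N-1)q$, there is $q_0>0$, depending only on $\cE$, such that
\[
C(b,a)\gtrsim\frac{a-b}{\sqrt{1-b}}\qquad\text{whenever }1-b\le q_0 .
\]
For $1-b>q_0$, \eqref{eq:curve1} gives $C(b,a)\ge\Delta(b,a)\gtrsim a(a-b)/\sqrt{1-b}$. By \eqref{eq:clock}, Theorem~\ref{thm:main} is proved. \hfill$\square$

\subsection{Proof of the schedule corollary}

The increments of $\sqrt{1-\lambda^2}$ along any grid sum to one, so one of them is at least $1/T$. On the cosine grid they are all $O(1/T)$, because $\sqrt{1-\cos^4u}=\sin u\sqrt{1+\cos^2u}$ is Lipschitz on $[0,\pi/2]$. On the equal-information grid, $q=1-\lambda_1$ satisfies $q\log(e/q)\asymp1/T$, so $q\asymp1/(T\log T)$. Theorem~\ref{thm:main}(iii) gives all three claims. \hfill$\square$

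\section{The converse for bounded interaction}

\subsection{A potential controlled by the Holevo loss}

For positive semidefinite $\rho,\sigma$, define
\[
f(Z)=\norm{Z^\dagger\sigma^{1/2}}_2^2+\norm{(\id-Z)\rho^{1/2}}_2^2,\qquad H(\rho,\sigma)=\min_Zf(Z).
\]
This is the quadratic form in Kosaki's variational formula for relative entropy \cite{kosaki}. Its minimizers are the solutions of $\sigma Z=(\id-Z)\rho$. One of them is
\[
A=A(\rho,\sigma)=\int_0^\infty e^{-u\sigma}\rho\,e^{-u\rho}\,du .
\]
In eigenbases $\ket i$ of $\sigma$ and $\ket j$ of $\rho$, with eigenvalues $\sigma_i$ and $\rho_j$ and with $0/0=0$,
\[
\langle i|A|j\rangle=\frac{\rho_j\langle i|j\rangle}{\sigma_i+\rho_j},\qquad
H(\rho,\sigma)=\sum_{i,j}\frac{\sigma_i\rho_j}{\sigma_i+\rho_j}|\langle i|j\rangle|^2 .
\]
For states with finite relative entropy, termwise integration gives
\begin{equation}
D(\rho\Vert\sigma)=\int_0^\infty\Bigl(\frac1{1+s}-\frac{H(\rho,s\sigma)}s\Bigr)ds .
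\label{eq:kosaki}
\end{equation}
The function $H$ is invariant under isometries. It cannot decrease under a partial trace, which restricts the minimum to operators $Z\otimes\id$. So it cannot decrease under any channel.

\begin{lemma}
\label{lem:gradient}
For $0\le\rho\le\sigma$, put $G(\rho,\sigma)=(\id-A)^\dagger(\id-A)$. Then $\norm G\le9/4$, and every channel $\Lambda$ satisfies
\[
\bigl\|[G(\rho,\sigma)-\Lambda^\dagger G(\Lambda\rho,\Lambda\sigma)]\rho^{1/2}\bigr\|_2^2\le4\,[H(\Lambda\rho,\Lambda\sigma)-H(\rho,\sigma)].
\]
In fixed dimension, $G(\rho,\sigma)\rho^{1/2}$ is continuous on $\{0\le\rho\le\sigma\}$.
\end{lemma}

\begin{proof}
Let $\Theta=\int_0^\infty\sigma^{1/2}e^{-u\sigma}e^{-u\rho}\rho^{1/2}\,du$. For $Y\ge0$ we have $\int_0^\infty Ye^{-2uY}du\le\id/2$. Cauchy--Schwarz therefore gives $\norm\Theta\le1/2$. Using $\rho\le\sigma$, it also gives $\norm A\le1/2$. Integrating the derivative of $e^{-u\sigma}e^{-u\rho}\rho^{1/2}$ shows that
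\[
(\id-A)\rho^{1/2}=\sigma^{1/2}\Theta .
\]

Let $Z=A+L$ have norm at most $1/2$. Then
\[
f(Z)-H=\norm{L^\dagger\sigma^{1/2}}_2^2+\norm{L\rho^{1/2}}_2^2,\qquad
G-(\id-Z)^\dagger(\id-Z)=L^\dagger(\id-A)+(\id-Z)^\dagger L .
\]
It follows that
\begin{equation}
\bigl\|[G-(\id-Z)^\dagger(\id-Z)]\rho^{1/2}\bigr\|_2
\le\tfrac12\norm{L^\dagger\sigma^{1/2}}_2+\tfrac32\norm{L\rho^{1/2}}_2\le2\sqrt{f(Z)-H}.
\label{eq:stable}
\end{equation}

Let $V$ be a Stinespring isometry of $\Lambda$. We have $A(V\rho V^\dagger,V\sigma V^\dagger)=VAV^\dagger$, so $V^\dagger G(V\rho V^\dagger,V\sigma V^\dagger)V=G(\rho,\sigma)$. Apply \eqref{eq:stable} to the dilated pair with $Z=A(\Lambda\rho,\Lambda\sigma)\otimes\id$, for which $f(Z)=H(\Lambda\rho,\Lambda\sigma)$. Compressing by $V$ gives the stated inequality.

Finally, let $(\rho_k,\sigma_k)\to(\rho,\sigma)$. Every limit point $Z$ of $A(\rho_k,\sigma_k)$ has norm at most $1/2$ and solves $\sigma Z=(\id-Z)\rho$. So $f(Z)=H$, and \eqref{eq:stable} gives continuity.
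\end{proof}

For a pair of states $\omega=(\omega_0,\omega_1)$, let $\hat\omega$ be their mean and $\chi_2(\omega)$ their Holevo information with equal priors. For a constant $s_0\ge2$, define
\[
\sG(\omega)=\int_{s_0}^{2s_0}G(\omega_0,s\hat\omega)\,\frac{ds}s .
\]
Then $\norm\sG\le2$, and $\sG(\omega)\omega_0^{1/2}$ is continuous in fixed dimension. Lemma~\ref{lem:gradient}, Cauchy--Schwarz and \eqref{eq:kosaki} give
\begin{equation}
\begin{split}
\bigl\|[\sG(\omega)-\Lambda^\dagger\sG(\Lambda\omega)]\omega_0^{1/2}\bigr\|_2^2
&\le4\,[D(\omega_0\Vert\hat\omega)-D(\Lambda\omega_0\Vert\Lambda\hat\omega)]\\
&\le8\,[\chi_2(\omega)-\chi_2(\Lambda\omega)].
\end{split}
\label{eq:potential}
\end{equation}

Take the labels $0,1$ and the operators $P,\hat\rho$ of Appendix~\ref{app:lower}, and put $\Gamma=\sG(\rho_0,\rho_1)\rho_0^{1/2}$. For $A=A(\rho_0,s\hat\rho)$ we have $A=AP$, so $(\id-P)G\rho_0^{1/2}=-(\id-P)A\rho_0^{1/2}$. Also $sA\to\hat\rho^{-1}\rho_0$ as $s\to\infty$, with the inverse taken on the support. Therefore
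\[
s_0(\id-P)\Gamma\longrightarrow-\tfrac12(\id-P)\hat\rho^{-1}\rho_0^{3/2}\qquad(s_0\to\infty).
\]
The limit is nonzero because $[P,\hat\rho]\ne0$. We fix $s_0$ so that
\[
\delta:=\norm\Gamma_2-\norm{P\Gamma}_2>0 .
\]

\subsection{Proof of the lower bound in Theorem~\ref{thm:rounds}}

By continuity, choose $q_1>0$ so that for $q\le q_1$ the inputs $\sigma_x=\rho_{x,1-q}$ satisfy
\[
\norm{\sG(\sigma_0,\sigma_1)\sigma_0^{1/2}}_2\ge\norm\Gamma_2-\delta/2 .
\]
Theorem~\ref{thm:main} gives $C_r(1-q,1)\gtrsim\sqrt q$. So it suffices to prove $C_r(1-q,1)\gtrsim1/r$ for $q\le q_1$. Fix such a $q$, and a sequence of $r$-message protocols of rate at most $c$ with vanishing error.

Choose a uniformly random site $i$, and enlarge the denoiser's system to $\widetilde B=(i,X_{<i},B)$. By the chain rule, $I(X_i{:}\widetilde B)=I(X^n{:}B)/n$. Consider the following systems:
\begin{itemize}[leftmargin=*,nosep]
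\item at time $0$, the input at site $i$ alone;
\item at times $2k-1$ and $2k$, the system $\widetilde B$ just before and just after the guide's $k$th message;
\item at time $2r+1$, the output at site $i$ alone.
\end{itemize}
Let $\Phi_{x,t}$ be the channel from the input at site $i$ to the system at time $t$, given $X_i=x$. For even $t$, we have $\Phi_{x,t+1}=\Lambda_t\circ\Phi_{x,t}$ with $\Lambda_t$ independent of $x$. For odd $t<2r$, we have $\Phi_{x,t}=\Lambda_t\circ\Phi_{x,t+1}$, where $\Lambda_t$ discards the message. Let $\omega^t=(\Phi_{0,t}(\sigma_0),\Phi_{1,t}(\sigma_1))$.

Put $p_*=\min\{p_0,p_1\}$. Generate a bit $U$ from $X_i$ so that $\Pr(U=1)=2p_*$ and, given $U=1$, the label is uniform on $\{0,1\}$. For each message $M$,
\[
I(X_i{:}M|\widetilde B)=I(X_iU{:}M|\widetilde B)\ge2p_*\,I(X_i{:}M|\widetilde B,U=1).
\]
So the increases of $\chi_2(\omega^t)$ sum to at most $c/(2p_*)$. The final value tends to $\chi_2(\rho_0,\rho_1)$, which is at least the initial value. Hence
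\[
\sum_{t=0}^{2r}|\chi_2(\omega^{t+1})-\chi_2(\omega^t)|\le c/p_*+o(1).
\]

Now pull the potential back to the input space: $\Gamma_t=\Phi_{0,t}^\dagger(\sG(\omega^t))\,\sigma_0^{1/2}$. By \eqref{eq:schwarz} and \eqref{eq:potential}, for $t$ of either parity,
\[
\norm{\Gamma_{t+1}-\Gamma_t}_2^2\le8\,|\chi_2(\omega^{t+1})-\chi_2(\omega^t)| .
\]
Cauchy--Schwarz gives $\norm{\Gamma_{2r+1}-\Gamma_0}_2^2\le8(2r+1)(c/p_*+o(1))$.

At the start, $\norm{\Gamma_0}_2\ge\norm\Gamma_2-\delta/2$. At the end, $\omega^{2r+1}\to(\rho_0,\rho_1)$, and $\sigma_0\ge q\,\id/d$ implies
\[
\norm{\Phi_{0,2r+1}^\dagger(\id-P)}\le\frac dq\Tr(\id-P)\omega_0^{2r+1}\to0 .
\]
By \eqref{eq:forget} and continuity, $\norm{\Gamma_{2r+1}}_2\le\norm{P\Gamma}_2+o(1)$. Thus $\delta^2/4\le8(2r+1)c/p_*$, and
\[
C_r(1-q,1)\ge\frac{p_*\delta^2}{32(2r+1)} .
\]
This completes the proof of Theorem~\ref{thm:rounds}. \hfill$\square$

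\section{Proof of the extensive gap}

The stabilizer states average to $\id/d$, so $\Delta(1-q,1)=S(\rho_{x,1-q})=q\log d+O(1)$.

\subsection{Lower bound}

For a nonzero $k$-bit string $j$, let $\phi_j(\beta)$ be the projector onto $\cos\beta\ket0+\sin\beta\ket j$. The states $\phi_j(\pi/4)$ are distinct stabilizer states. Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=q(1-1/d)$. Let $\mathrm{Cl}$ be the Clifford group modulo phases. For $U\in\mathrm{Cl}$, set
\[
\tau^U_x=\frac{U\phi_j(\pi/4-\theta)U^\dagger}{(d-1)|\mathrm{Cl}|}\quad\text{if }\rho_x=U\phi_j(\pi/4)U^\dagger,
\]
and $\tau^U_x=0$ if there is no such $j$.

The Clifford group is transitive on stabilizer states, so $\sum_U\tau_x^U$ has trace $p_x$. Its overlap with $\rho_x$ is $p_x\cos^2\theta$, and it is invariant under the Clifford unitaries that fix $\rho_x$. For the state $\ket0$, these include all $Z$-strings and all invertible linear maps of bit strings. An invariant operator is therefore a combination of $\rho_x$ and $\id$. By the choice of $\theta$, $\sum_U\tau^U_x=p_x\rho_{x,1-q}$.

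In Proposition~\ref{prop:hidden}, $\Phi_x$ maps a full-rank state to the pure state $\rho_x$, so it maps every state to $\rho_x$. The uniform mixture of the $\phi_j(\beta)$ has the eigenvalue $\sin^2\beta/(d-1)$ with multiplicity $d-2$, and one further eigenvalue that carries the remaining weight. Its entropy is $\sin^2\beta\log d+O(1)$. Hence
\[
C(1-q,1)\ge\bigl[\tfrac12-\sin^2(\pi/4-\theta)\bigr]\log d-O(1)=\sin\theta\cos\theta\,\log d-O(1),
\]
and $\sin\theta\cos\theta\to\sqrt{q(1-q)}$.

\subsection{Upper bound}

Take any finite pure ensemble on $k$ qubits, with $k$ large. Split the sample into $Q_1Q_2$, with dimensions $d_1=2^{\lceil k/2+\sqrt k\rceil}$ and $d_2=d/d_1$. The support projector $P_x'$ of $\Tr_{Q_2}\rho_x$ has rank at most $d_2$. We first test $P'_x$ using only the turns of Appendix~\ref{app:test}. Only $Q_1$ travels, so \eqref{eq:turn} holds with $d_1$ in place of $d$.

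Let $\ell=\lceil\sqrt k\rceil$ and $\zeta=(1-\sqrt q)/(1+\sqrt q)$. Use the angles $\varphi_0=0$ and $\tan(\varphi_t/2)=\zeta^{\ell-t}$ for $1\le t\le\ell$, which end at $\varphi_\ell=\pi/2$. For $t\ge2$ the $t$th turn has $\sin\alpha_t/\sin\beta_t=(1-\zeta)/(1+\zeta)=\sqrt q$. Therefore
\[
\sin^2\alpha_t+q\sin^2\beta_t=2\sqrt q\sin\alpha_t\sin\beta_t=\sqrt q\,(\cos\varphi_{t-1}-\cos\varphi_t).
\]
These terms sum to at most $\sqrt q$, and the term for $t=1$ is at most $2\zeta^{2\ell-2}$. The test thus has charge at most
\[
2(\sqrt q+2\zeta^{2\ell-2})\log d_1+O(\ell)=(\sqrt q+o(1))\log d .
\]
Samples that fail are replaced, at a charge of at most $q\log d$.

The weight that remains outside $\rho_x$ is at most $q'=qd_2^2/d=qd_2/d_1$, which tends to zero. Apply Proposition~\ref{prop:test} to $P_x$ with $\gamma=\sqrt{q'}$, and again replace the failures. This costs $o(\log d)$ and leaves exactly $\rho_x$. Lemma~\ref{lem:compress} completes the proof of Theorem~\ref{thm:stab}. \hfill$\square$

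\section{Scope and limitations}

The results concern finite ensembles, the global depolarizing path and asymptotically many samples. The price counts communication from a guide who knows the labels. It does not measure circuit size, trainability or the error of an unguided recovery channel. The lower bounds use only the accuracy of single-site outputs, while the protocols meet the stronger block criterion.

The constants in Theorems~\ref{thm:main} and~\ref{thm:rounds} depend on the ensemble except where stated otherwise. In particular, part (ii) of Theorem~\ref{thm:main} makes no uniform claim about full-rank ensembles that approach pure ones. We have not determined the exact price in fixed dimension. Nor have we decided whether a noncommuting ensemble with classical supports can satisfy $C=\Delta$ along its whole path.

\end{document}
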